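# The Stochastic Complexity of Cox's Partial Likelihood and a Lower Bound for Variable Selection Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Ren, Yang and Yu (2018) showed that generalized cross-validation (GCV) for the Cox model charges about $4\rho_1\log n$ per covariate, where $\rho_1$ is the probability of observing a failure. Without censoring, this is four times the BIC charge. We ask how far such a charge can be lowered if the penalized partial likelihood is to bound a description length for all data and all coefficients. The answer depends on the minimax regret of the partial likelihood. We determine this regret up to a bounded term when the dimension $d$ is fixed and a non-vanishing fraction of the subjects fail. For unrestricted coefficients and i.i.d. covariates whose density has a Gaussian envelope, it is $2(d-1)\log n+O_p(1)$ when $d\ge3$, rather than the usual $(d/2)\log n$. We also treat $d=1,2$ and coefficients in a ball of any radius at least one. For the least favorable design and unrestricted coefficients, the regret is $(2d-1)\log n+\log\log n+O(1)$. A charge of $4\log n$ always suffices, and no smaller multiple of $\log n$ suffices in every dimension.

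*Key words and phrases:* Bayesian information criterion, generalized cross-validation, minimax regret, minimum description length, Plackett–Luce model, zone theorem.

## 1. Introduction

Variable selection in the Cox model (Cox (1972)) usually treats the partial likelihood (Cox (1975)) as an ordinary likelihood and adds a penalty. Examples include GCV (Tibshirani (1997); Fan and Li (2002)), versions of the BIC (Volinsky and Raftery (2000)), and generalized information criteria (Ni and Cai (2018)). Li et al. (2018) found that the negative log-partial likelihood grows like $\rho_1n\log n$. They deduced that GCV acts as an information criterion with penalty $4\rho_1\log n$ per covariate, and is therefore selection consistent.

Their results also show that much smaller diverging penalties are consistent, so the constant 4 is not needed for that purpose. Logarithmic penalties have a second purpose, however. They allow the criterion to be read as a log integrated likelihood (Schwarz (1978)), a cumulative prediction loss (Dawid (1984)), or a description length. The smallest penalty that supports this reading for all data is twice the *minimax regret* (Shtarkov (1987)). In regular models with compact parameter sets, the regret is $(d/2)\log n+O(1)$ (Rissanen (1996)), in agreement with the BIC. This suggests that the constant 4 could be lowered to 1.

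The closest work on regret with large coefficients concerns binary responses. For logistic regression, Qian, Rakhlin and Zhivotovskiy (2024) gave a design-free $O(d\log n)$ bound, and Chardon, Pathak and Zhivotovskiy (2026) found the worst-design leading term $d\log(en/d)$. Drmota, Jacquet and Szpankowski (2026) studied the design-averaged regret as the coefficient bound grows. These results do not cover the partial likelihood, whose successive risk sets are dependent. For rankings, Cover (1967) counted the orders that a linear predictor can produce. His count immediately gives one of our lower bounds, as Example 1 explains. We know of no earlier determination of the regret of the partial likelihood, or of the Plackett–Luce regression model that it becomes without censoring.

We determine this regret up to a bounded term, for fixed $d$ and a number of failures proportional to $n$. We do so for random designs whose density has a Gaussian envelope, and for the least favorable design. For the random designs, with $d\ge3$ and unrestricted coefficients, the smallest valid penalty per covariate is $4(1-1/d)\log n+O_p(1)$. Thus the constant that Li et al. (2018) obtained for uncensored GCV is the best one that is valid in all dimensions. This is a lower bound for description length and does not restrict which penalties are selection consistent.

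Section 2 states the results on regret, and Section 3 applies them to selection criteria. Section 4 gives finite-sample bounds. All proofs are in the Appendices.

## 2. Minimax Regret of Cox's Partial Likelihood

Let $\mathbf x=(x_1,\dots,x_n)$, with $x_i\in\mathbb R^d$, be the design in the Cox model $h(t\mid x)=h_0(t)\exp(\beta^Tx)$. With $m$ untied failures, the partial likelihood depends on the outcomes only through the *record*
$$y=((R_1,i_1),\dots,(R_m,i_m)),\qquad i_k\in R_k\subseteq\{1,\dots,n\},\quad R_{k+1}\subseteq R_k\setminus\{i_k\}.$$
Here $R_k$ is the $k$th risk set and $i_k$ is the subject who fails. Write
$$L(y;\beta)=\prod_{k=1}^m\frac{\exp(\beta^Tx_{i_k})}{\sum_{j\in R_k}\exp(\beta^Tx_j)},\qquad \ell_c(\beta)=\log L(y;\beta).\tag{2.1}$$

A *forecaster* sees the design, the first $k-1$ pairs of the record and $R_k$, and issues a probability distribution on $R_k$. Let $Q(y)$ be the product of the probabilities it gives to $i_1,\dots,i_m$. By Bayes' rule, a mixture of forecasters is a forecaster. In particular, so is every integrated partial likelihood $\int L(y;\beta)\,\Pi(d\beta)$ with a proper prior, which may depend on the design.

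For $1\le B\le\infty$, the minimax regret is
$$\mathcal R_{n,m}(\mathbf x;B)=\min_Q\max_y\Big\{\sup_{\|\beta\|\le B}\log L(y;\beta)-\log Q(y)\Big\}.\tag{2.2}$$
The maximum is over all records with $m$ failures, whatever their censoring pattern. An uncensored record is an order $\pi$ of the subjects. Define the Shtarkov sum
$$S_n(B)=\sum_\pi\sup_{\|\beta\|\le B}L(\pi;\beta),$$
and let $S_m(B)$ be the same sum for subjects $1,\dots,m$. Appendix A shows that
$$\log S_m(B)\le\mathcal R_{n,m}(\mathbf x;B)\le\log S_n(B).\tag{2.3}$$
An example shows why the usual formula fails.

**Example 1.** If the values $\theta^Tx_i$ strictly decrease along $\pi$, then $L(\pi;t\theta)\to1$ as $t\to\infty$. Each such order contributes 1 to $S_n(\infty)$. Cover (1967) showed that, for a generic design, the number $N(n,d)$ of such orders satisfies
$$N(n+1,d)=N(n,d)+nN(n,d-1),\qquad N(n,1)=N(2,d)=2.\tag{2.4}$$
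Thus $N(n,d)$ is of order $n^{2(d-1)}$, and $\log S_n(\infty)\ge2(d-1)\log n-O(1)$.

The main task is to control all the other orders. For random designs we assume the following.

**(D)** The $x_i$ are i.i.d. with a fixed density $f$ satisfying $f(x)\le A_0\exp(-a_0\|x\|^2)$ for some $A_0,a_0>0$.

This covers nondegenerate normal covariates and bounded densities with bounded support. With $\bar B=\min(B,n^2)$, put
$$s_n(B)=\begin{cases}n^{1/2}\log(2\bar B),&d=1,\\ n^{d/2}\bar B^{\,d-1},&d\ge2,\ \bar B\le n,\\ n^2\log(2\bar B/n),&d=2,\ \bar B>n,\\ n^d\bar B^{\,d/2-1},&d\ge3,\ \bar B>n.\end{cases}$$

**Theorem 1.** *Fix $d\ge1$ and $\rho\in(0,1]$, assume (D), and let $B_n\in[1,\infty]$ be any sequence.*

*(a) Uniformly in $\rho n\le m\le n$, we have $\mathcal R_{n,m}(\mathbf x;B_n)=\log s_n(B_n)+O_p(1)$. In particular,*
$$\mathcal R_{n,m}(\mathbf x;\infty)=\begin{cases}\frac12\log n+\log\log n+O_p(1),&d=1,\\2\log n+\log\log n+O_p(1),&d=2,\\2(d-1)\log n+O_p(1),&d\ge3.\end{cases}\tag{2.5}$$

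*(b) For each $\varepsilon>0$ there is a constant $C$ such that, for large $n$, the design has the following property with probability at least $1-\varepsilon$. For every forecaster $Q$, there is a $\beta$ with $\|\beta\|\le B_n$ such that uncensored data from the Cox model with coefficient $\beta$ satisfy*
$$P_\beta\{\ell_c(\beta)-\log Q(y)\ge\log s_n(B_n)-C\mid\mathbf x\}\ge1-\varepsilon.$$

Part (b) shows that the regret is also incurred on data generated by the model. The next result requires no condition on the covariates.

**Theorem 2.** *Fix $d\ge1$ and $\rho\in(0,1]$. Uniformly in $\rho n\le m\le n$,*
$$\sup_{\mathbf x}\mathcal R_{n,m}(\mathbf x;\infty)=(2d-1)\log n+\log\log n+O(1).$$

**Remark.** For bounded $B_n$, Theorem 1 gives the familiar $(d/2)\log n+O_p(1)$. The excess comes from large coefficients. As $\|\beta\|$ grows, the order locates the direction of $\beta$ ever more precisely, until it reaches the resolution $n^{-2}$ set by the pairwise comparisons. For $d\ge2$, the BIC constant is correct to first order exactly when $B_n=n^{o(1)}$.

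## 3. Penalties for Variable Selection

### 3.1. Definition and Notation

Let $\mathrm{df}_\beta$ be the number of nonzero coordinates of $\beta$. Li et al. (2018) considered
$$\mathrm{GIC}_\kappa(\beta)=-2\ell_c(\beta)+\kappa\,\mathrm{df}_\beta,\qquad \mathrm{GCV}(\beta)=\frac{-\ell_c(\beta)}{n(1-\mathrm{df}_\beta/n)^2}.$$
The BIC has $\kappa=\log n$, and their approximation to $2n\,\mathrm{GCV}$ has $\kappa=4\rho_1\log n$.

Given $\mathbf x$ and $m$, call $\kappa\ge0$ *valid* if some forecaster satisfies
$$-2\log Q(y)\le\mathrm{GIC}_\kappa(\beta)+2d\quad\text{for all }y\text{ and }\beta.\tag{3.1}$$
The allowance $2d$ pays for naming one of the $2^d$ submodels. A valid criterion therefore bounds an achievable prediction loss, whichever estimator and tuning parameter are used. Let $\kappa^*$ be the infimum of the valid penalties.

For $\alpha\subseteq\{1,\dots,d\}$, let $\mathcal R(\alpha)$ be (2.2) for the covariates in $\alpha$, with $B=\infty$. Let $\widehat\beta_\alpha$ maximize the partial likelihood in that submodel. The minimum description length criterion is
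$$\mathrm{MDL}(\alpha)=-2\ell_c(\widehat\beta_\alpha)+2\mathcal R(\alpha).$$

### 3.2. Theoretical Property

**Theorem 3.** *(A) The penalty $4\log n$ is valid for every $n$, $m$, $d$ and design.*

*(B) Fix $d$ and $\rho\in(0,1]$. Uniformly in $\rho n\le m\le n$,*
$$\sup_{\mathbf x}\kappa^*=(4-2/d)\log n+(2/d)\log\log n+O(1).$$
*If also $d\ge3$ and (D) holds, then $\kappa^*=4(1-1/d)\log n+O_p(1)$.*

*(C) Suppose the data are a random sample from a fixed censored Cox model with $\rho_1>0$, and (D) holds. If $|\alpha|\ge3$ and $-n^{-1}\ell_c(\widehat\beta_\alpha)=\rho_1\log n+O_p(1)$, then, with degrees of freedom $|\alpha|$,*
$$\mathrm{MDL}(\alpha)=2n\,\mathrm{GCV}(\widehat\beta_\alpha)+4(1-\rho_1)|\alpha|\log n-4\log n+O_p(1).$$

The assumption on $\ell_c$ in (C) follows from Condition (E4) of Li et al. (2018).

Consider the random designs in (B). With probability tending to one, the BIC penalty is invalid, whatever prior or forecaster is used. The penalty $4\rho_1\log n$ is valid if $\rho_1>1-1/d$ and invalid if $\rho_1<1-1/d$, again with probability tending to one.

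Without censoring, (C) says that GCV and MDL agree on submodels of size at least three, up to a common shift and a bounded term. The two factors of 4 have different origins. In GCV it comes from the squared denominator, while in MDL it comes from the number of pairs of subjects. The agreement holds under a fixed model, and we do not claim that GCV itself bounds a description length for every record.

## 4. Numerical Results

The simulations of Li et al. (2018) use three active normal covariates and $n=100,200,400$. Without censoring, Example 1 gives the almost sure bound $2\mathcal R(\alpha)\ge2\log N(n,3)$ for that submodel. By (2.4), $N(n,3)=2+\sum_{k=2}^{n-1}k^2(k-1)$. Table 1 shows that the required penalty is already more than twice that of the BIC at these sample sizes.

Table 1: Total penalties for three covariates without censoring.

| $n$ | BIC, $3\log n$ | Lower bound on $2\mathcal R(\alpha)$ | Leading term, $8\log n$ |
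|---|---|---|---|
| 100 | 13.8 | 34.0 | 36.8 |
| 200 | 15.9 | 39.6 | 42.4 |
| 400 | 18.0 | 45.1 | 47.9 |

## Appendices

Positive constants $c,C$ may change from line to line and depend only on $d$ and $f$, unless stated otherwise. Put $\eta_i=\beta^Tx_i$ and $z_{ij}=x_i-x_j$. Let the $G_i$ be independent of each other and of the design, with Gumbel density $\gamma(u)=\exp(-u-e^{-u})$.

Given the design, $T_i=\exp(-\eta_i-G_i)$ is exponential with rate $e^{\eta_i}$. The increasing order $\pi$ of the $T_i$ has law $P_\beta=L(\cdot\,;\beta)$. We write $E_\beta$ for expectation given the design, $E$ for full expectation, and $i\prec j$ if $i$ precedes $j$ in $\pi$. Set
$$p_{ij}=1\{i\prec j\}\frac{e^{\eta_j}}{\sum_{l\succeq i}e^{\eta_l}},\qquad \omega_{ij}=1\{i\prec j\}\min(1,e^{\eta_j-\eta_i}),$$
so that $p_{ij}\le\omega_{ij}\le1$.

### Appendix A: Proof of Theorem 1

**Reduction to complete orders.** Say that $\pi$ agrees with $y$ if each $i_k$ is the first member of $R_k$ in $\pi$. By lack of memory, this event has probability $L(y;\beta)$, as in Kalbfleisch and Prentice (1973).

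Following Shtarkov (1987), give $\pi$ the mass $\sup_{\|\beta\|\le B}L(\pi;\beta)/S_n(B)$. Let $Q(y)$ be the total mass of the orders agreeing with $y$. Successive conditioning makes $Q$ a forecaster, and its regret is at most $\log S_n(B)$.

Conversely, any $Q$ sums to one over the records with $R_1=\{1,\dots,m\}$ and $m$ failures. Its regret on one of these is at least $\log S_m(B)$. This proves (2.3), which also shows that $S_m(B)$ increases with $m$.

Let $M(r)=\min(n,n^2/r)$. Summing geometric series gives
$$s_n(B)\asymp\sum_{r\in\{1,2,4,\dots\},\ r\le\bar B}M(r)^{d/2}r^{d-1}.\tag{A.1}$$
Consecutive terms are comparable. Hence $s_{\lceil\rho n\rceil}(B)\asymp s_n(B)$ for fixed $\rho$, and it suffices to treat $m=n$.

**Local geometry.** Define
$$r_\beta=1+\|\beta\|,\qquad D_\beta=\{t\beta+u:|t|\le1,\ \|u\|\le1\},\qquad |z|_\beta=\max_{h\in D_\beta}h^Tz=|\beta^Tz|+\|z\|.$$
The body $D_\beta$ has volume of order $r_\beta$. If $b\in\beta+\frac12D_\beta$, then $b=(1+t)\beta+u$ with $|t|,\|u\|\le\frac12$. Substituting this expression, and solving it for $\beta$, gives
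$$\tfrac12D_\beta\subseteq D_b\subseteq2D_\beta,\qquad \tfrac12r_\beta\le r_b\le2r_\beta.\tag{A.2}$$

Let $\mathcal S_1$ be the unit ball, and $\mathcal S_r=\{r/2\le\|\beta\|\le r\}$ for $r=2,4,\dots$. For $0<\epsilon\le1/10$, choose a maximal set $\Gamma(r,\epsilon)\subset\mathcal S_r$ whose bodies $\beta+\epsilon D_\beta$ are disjoint. By maximality and two applications of (A.2), the bodies $\beta+5\epsilon D_\beta$ cover $\mathcal S_r$. Comparing volumes yields
$$|\Gamma(r,\epsilon)|\asymp\epsilon^{-d}r^{d-1}.\tag{A.3}$$

**Moment bounds.** Put $V_i=1+\|x_i\|^2$, $W_i=V_i(1+|G_i|)^4$ and $\psi_{ij}=(1+|\eta_i-\eta_j|)^{-2}$. We use the elementary inequality
$$(1+s)^ke^{-(s-t)_+}\le C_k(1+t)^k,\qquad s,t\ge0.\tag{A.4}$$
Since $i\prec j$ implies $\eta_j-\eta_i\le G_i-G_j$, we have $\omega_{ij}\le\exp\{-(|\eta_i-\eta_j|-|G_i|-|G_j|)_+\}$. Thus (A.4) with $k=4$ gives
$$\omega_{ij}(1+|z_{ij}|_\beta)^2\le CW_iW_j\psi_{ij}.\tag{A.5}$$

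**Lemma 1.** *For a tree on $v$ distinct subjects and integers $k_i\ge0$ attached to its vertices,*
$$E\Big[\prod_iV_i^{k_i}\prod_{\text{edges }ij}\psi_{ij}\Big]\le r_\beta^{-(v-1)}\prod_iC^{k_i+1}k_i!.$$

*Proof.* By (D), $(1+\|x\|^2)^kf(x)\le C^{k+1}k!\,e^{-a_0\|x\|^2/2}$. Also, uniformly in $t$,
$$\int(1+|\beta^Tx-t|)^{-2}e^{-a_0\|x\|^2/2}\,dx\le C/r_\beta.$$
Integrate out one leaf at a time, and then the last vertex. ∎

**Lemma 2.** *Let $U(\beta)=\nabla\log L(\pi;\beta)$, with $\pi\sim P_\beta$. If $r_\beta\le6n^2$, then $E|U(\beta)|_\beta^{2d}\le CM(r_\beta)^d$.*

*Proof.* Suppose first that $r_\beta\le n$. The probability that the $\eta_i+G_i/t$ decrease along $\pi$ is $L(\pi;t\beta)$. Differentiating their joint density in $\beta$, and in $t$, at $t=1$ gives
$$U=E_\beta\Big[\sum_ix_i(1-e^{-G_i})\,\Big|\,\pi\Big],\qquad \beta^TU=E_\beta\Big[\sum_i\{1-G_i(1-e^{-G_i})\}\,\Big|\,\pi\Big].$$
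Unconditionally, both sums have i.i.d. centered terms with all moments finite. Jensen's inequality gives the bound $Cn^d$.

Now let $r=r_\beta>n$. Given the design, $U$ is the sum of the martingale differences $\sum_jp_{ij}z_{ij}$, with $i$ running along $\pi$. The $2d$th moment of a martingale is at most a constant times the $d$th moment of its sum of squared differences (Burkholder (1973)). Apply this to $\beta^TU$ and to each coordinate of $U$. Using $\sum_jp_{ij}\le1$ and (A.5),
$$E|U|_\beta^{2d}\le CE\Big(\sum_{i\ne j}p_{ij}|z_{ij}|_\beta^2\Big)^d\le CE\Big(\sum_{i\ne j}W_iW_j\psi_{ij}\Big)^d.$$
Each term in the expansion defines a multigraph with $d$ edges, $k\le d$ components and $v\ge2k$ vertices. Keep the factors $\psi_{ij}\le1$ only on a spanning forest. By Lemma 1, the terms with given $(v,k)$ contribute at most
$$Cn^vr^{-(v-k)}=C(n^2/r)^k(n/r)^{v-2k}\le C(n^2/r)^d.\qquad∎$$

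**Upper bound for $\|\beta\|\le\bar B$.** We control the supremum of the likelihood through moments of its derivative, in the manner of Ibragimov and Has'minskii (1981). For dyadic $r<2\bar B$, take $\epsilon=M(r)^{-1/2}/20$, a point $\beta\in\Gamma(r,\epsilon)$, and $\Delta=\beta+5\epsilon D_\beta$.

Fix $\pi$, and put $F=L(\pi;\cdot)^{1/(2d)}$ and $H(b)=20\epsilon F(b)|U(b)|_b$. By (A.2), for $b,b'\in\Delta$,
$$F(b)\le F(b')+\int_0^1H(b+t(b'-b))\,dt.$$
Average over $b'\in\Delta$. By Hölder's inequality and a change of variables, the average of the integrand is at most $t^{-1/2}(|\Delta|^{-1}\int_\Delta H^{2d})^{1/(2d)}$. Therefore
$$\sup_{b\in\Delta}L(\pi;b)\le\frac C{|\Delta|}\int_\Delta L(\pi;b)\{1+\epsilon^{2d}|U(b)|_b^{2d}\}\,db.$$
On $\Delta$ we have $r_b\asymp r$ and $r_b\le6n^2$. Sum over $\pi$ and average over the design. Lemma 2 bounds the result by $C$. Summing over all the bodies, (A.1) and (A.3) give $ES_n(\bar B)\le Cs_n(B)$.

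**Upper bound for $\|\beta\|\ge n^2$.** Cover this region by $O(n^{2(d-1)})$ sets of the form
$$\Delta=\{tb:t\ge1,\ \|b-\beta\|\le1\},\qquad\|\beta\|=n^2.$$
Since $s_n(n^2)\ge cn^{2(d-1)}$, it suffices to show that $E\sum_\pi\sup_\Delta L(\pi;\cdot)\le C$ for large $n$.

The $\eta_i$ are almost surely distinct. Let $\phi(j)$ be the first subject after $j$ in $\pi$ with a larger $\eta$, if there is one. The edges $\{j,\phi(j)\}$ form a forest, since each vertex has at most one neighbor with larger $\eta$.

This forest determines $\pi$. Indeed, insert the subjects in decreasing order of $\eta$, placing $j$ immediately before $\phi(j)$, or last if $\phi(j)$ is undefined.

In the factor of (2.1) belonging to $j$, retain only $j$ and $\phi(j)$ in the denominator. With (A.4), this gives
$$\sup_\Delta L(\pi;\cdot)\le\prod_{\text{edges }ij}\exp\{-(|\eta_i-\eta_j|-\|z_{ij}\|)_+\}\le\prod_{\text{edges }ij}CV_iV_j\psi_{ij}.$$
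Call the last product the weight of the forest. By Lemma 1, a tree on $v\ge2$ vertices with degrees $k_i$ has expected weight at most $C^vn^{-2(v-1)}\prod k_i!$.

On given vertices, there are $(v-2)!/\prod(k_i-1)!$ trees with these degrees (Moon (1970)). There are at most $4^v$ degree sequences, and $\prod k_i\le4^v$. The expected weights of all trees with at least one edge therefore sum to at most
$$\sum_{v\ge2}\binom nv(v-2)!\,C^vn^{-2(v-1)}\le n^2\sum_{v\ge2}(C/n)^v=O(1).$$
Vertex-disjoint trees have independent weights, so the sum over forests is at most the exponential of this quantity. Thus $ES_n(B)\le Cs_n(B)$ for all $B$ and large $n$. Markov's inequality gives the upper bound in (a).

**Lower bound.** We distinguish many coefficients by means of the pairwise composite likelihood (see Zhao and Xia (2018)). With $\sigma(u)=1/(1+e^{-u})$, let $\tilde\ell(b)=\sum_{i\prec j}\log\sigma(b^Tz_{ij})$.

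**Lemma 3.** *Let $n\ge2$, $0<\epsilon\le1/2$ and $\pi\sim P_\beta$. With probability at least $1-C/\{\epsilon^2M(r_\beta)\}$ over $(\mathbf x,\pi)$, the function $\tilde\ell$ has a maximizer, and all its maximizers lie in $\beta+\epsilon D_\beta$.*

*Proof.* Write $r=r_\beta$, $M=M(r)$ and $\nu=n^2/r$. Suppose $k_{ij}$ is a function of $(x_i,G_i,x_j,G_j)$ with $|k_{ij}|\le CW_iW_j\psi_{ij}$. Disjoint pairs are independent, so Lemma 1 gives
$$\operatorname{Var}\sum_{i<j}k_{ij}\le C(n^2/r+n^3/r^2)\le C\nu^2/M.\tag{A.6}$$
The gradient
$$\nabla\tilde\ell(\beta)=\sum_{i<j}z_{ij}[1\{i\prec j\}-\sigma(\eta_i-\eta_j)]$$
has mean zero, and each bracket is at most $\omega_{ij}+\omega_{ji}$ in absolute value. By (A.5) and (A.6), $E|\nabla\tilde\ell(\beta)|_\beta^2\le C\nu^2/M$.

We next bound the curvature. As $f\in L^2$, the density of $z_{12}$ is continuous and positive at zero. Choose $\delta\in(0,1]$ so that it is at least $c$ on $\|z\|\le\delta$. Put
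$$Z=\{z:|z|_\beta\le\delta\},\qquad J=\sum_{i<j}z_{ij}z_{ij}^T1\{z_{ij}\in Z\}.$$
For $b\in\beta+\frac12D_\beta$ and $z\in Z$ we have $|b^Tz|\le3/2$. Hence $-h^T\nabla^2\tilde\ell(b)h\ge c\,h^TJh$ for all $h$.

The symmetric convex set $Z$ has volume at least $c/r$. For $h\in\partial D_\beta$, a supporting hyperplane supplies $z^*\in Z$ with $h^Tz^*=\delta$. Then $h^Tz\ge\delta/2$ on $\frac34z^*+\frac14Z\subseteq Z$, and so $h^T(EJ)h\ge c\nu$.

Write $\beta=\|\beta\|\theta$ with $\|\theta\|=1$. Take $u_1=r\theta$ and an orthonormal basis $u_2,\dots,u_d$ of $\theta^\perp$. These vectors lie in $D_\beta$, and every $h\in D_\beta$ has coordinates in $[-1,1]$ with respect to them. The bound (A.6) applies to each $u_k^TJu_l$. By Chebyshev's inequality, $h^TJh\ge c\nu$ for all $h\in\partial D_\beta$, except with probability $C/M$. In that case,
$$\tilde\ell(\beta+\epsilon h)-\tilde\ell(\beta)\le\epsilon|\nabla\tilde\ell(\beta)|_\beta-c\epsilon^2\nu,\qquad h\in\partial D_\beta.$$
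The right side is negative except with probability $C/(\epsilon^2M)$. Concavity completes the proof. ∎

Fix $K\ge2$ and let $n\ge100K^2$. For $r=4^j\le\min\{B,n^2/(100K^2)\}$, $j\ge0$, put $\epsilon_r=KM(r)^{-1/2}\le1/10$. Let $\Gamma$ be the union of the sets $\Gamma(r,\epsilon_r)$. Its points have norm at most $B$, and $|\Gamma|\ge c_Ks_n(B)$ by (A.1) and (A.3).

All the bodies $\beta+\epsilon_rD_\beta$ are disjoint. Within a shell this holds by construction. Points in the bodies from shell $r$ have norm at most $1.2r$, whereas those from later shells have norm at least $1.7r$.

Let $A_\beta$ be the set of orders for which the conclusion of Lemma 3 holds with $\epsilon=\epsilon_r$. For each design these sets are disjoint, and $E\{1-P_\beta(A_\beta)\}\le C/K^2$. Apply Markov's inequality twice. With probability at least $1-2C/K$ over the design, at least half of the $\beta\in\Gamma$ satisfy $P_\beta(A_\beta)\ge1-1/K$. On this event $S_n(B)\ge|\Gamma|/4$. Since $K$ is arbitrary, (a) follows.

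On the same event, for any $Q$, one of those $\beta$ has $Q(A_\beta)\le2/|\Gamma|$. The orders in $A_\beta$ with $Q(\pi)/L(\pi;\beta)>2K/|\Gamma|$ then have $P_\beta$-probability at most $1/K$. Thus
$$P_\beta[\ell_c(\beta)-\log Q\ge\log\{|\Gamma|/(2K)\}]\ge1-2/K,$$
which proves (b). ∎

### Appendix B: Proof of Theorem 2

By (2.3), it suffices to prove $\sup_{\mathbf x}S_n(\infty)\asymp n^{2d-1}\log n$.

**Lower bound.** Let $e_1,\dots,e_d$ be the standard basis and $k=\lfloor n/(2d)\rfloor$. Consider the $dk$ vectors
$$u=pe_1\quad\text{and}\quad u=pke_1+e_a,\qquad0\le p<k,\quad2\le a\le d.$$
For $\theta=(1,t_2,\dots,t_d)^T$, their scores $\theta^Tu$ are $p$ and $pk+t_a$. The $k^2$ distinct values $p-p'k$ cut each $t_a$-axis into $k^2+1$ open intervals. Choose one $\theta$ without tied scores in each product of intervals. This gives $(k^2+1)^{d-1}$ different orders. Choose $b$ so that $\theta^Tu+b>0$ for all these $\theta$ and $u$.

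Give a first group of subjects the covariates $\Lambda^{n+1}(u+be_1)$. Label the other $n'=n-dk\ge n/2$ subjects $1,\dots,n'$, and set $x_i=\Lambda^ie_1$. For $i\le n'$ and $2\le l\le i/2$, let $A(\theta,i,l)$ be the following event:

- the first group fails first, in decreasing order of $\theta^Tu$;
- subjects $n',n'-1,\dots,i+1$ fail next, in that order;
- subject $i$ is the $l$th to fail among the remaining $i$ subjects.

These events are disjoint, because $l\ge2$ identifies $i$ as the first subject out of place.

Take $\beta=\Lambda^{-i}\log(i/l)\,\theta$ and let $\Lambda\to\infty$. The first two requirements hold with probability tending to one. Subject $i$ has rate $i/l$, and the rates of subjects $1,\dots,i-1$ tend to 1. Hence
$$P_\beta\{A(\theta,i,l)\}\to\frac{i/l}{i-l+i/l}\prod_{j=1}^{l-1}\frac{i-j}{i-j+i/l}\ge\frac{(1+2/l)^{-l}}{2l}\ge\frac{e^{-2}}{2l}.$$
Summing over the finitely many $(\theta,i,l)$ gives $S_n(\infty)\ge cn^{2d-1}\log n$ for large $\Lambda$.

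**Upper bound.** We use the zone theorem (Edelsbrunner, Seidel and Sharir (1993)). It states that, in an arrangement of $k$ hyperplanes in $\mathbb R^D$, the cells meeting any one further hyperplane have at most $C_Dk^{D-1}$ faces in total, counting faces of all dimensions. The random sampling idea of Clarkson and Shor (1989) turns this into a weighted inequality.

**Lemma 4.** *Let $D,N\ge2$, let $v_1,\dots,v_N$ be nonzero linear forms on $\mathbb R^D$, and put $\mu(\xi)=\sum_j\gamma(v_j(\xi))$. Then*
$$\sum_{|I|=D}|\det(v_j)_{j\in I}|\int\frac{\prod_{j\in I}\gamma(v_j(\xi))}{1+\mu(\xi)}\,d\xi\le C_DN^{D-1}\log N.$$

*Proof.* Retain each hyperplane $\{v_j=G_j\}$ independently with probability $\lambda\in[1/(4N),1/2]$. Call $I$ *good* if its hyperplanes are retained and meet in a single point $\xi$, and the ray $\{t\xi:t\ge1\}$ meets no other retained hyperplane. Distinct good sets give distinct points.

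Almost surely all $G_j\ne0$. The part $t>1$ of the ray then lies in one open cell that has $\xi$ as a vertex. Take a cube containing all vertices in its interior. That cell meets one of the $2D$ hyperplanes bounding the cube. By the zone theorem and the moments of the binomial distribution, the expected number of good sets is at most $C_D(\lambda N)^{D-1}$.

Given $\xi$, hyperplane $j\notin I$ is retained and meets the ray with probability $\lambda\Psi(v_j(\xi))$. Here $\Psi(v)=P(G_j\ge v)$ for $v>0$, $\Psi(v)=P(G_j\le v)$ for $v<0$, and $\Psi(0)=0$. In each case $\Psi\le e\gamma$, so $1-\lambda\Psi\ge e^{-6\lambda\gamma}$. Changing variables from $(G_j)_{j\in I}$ to $\xi$ gives
$$\lambda^D\sum_I|\det(v_j)_{j\in I}|\int e^{-6\lambda\mu(\xi)}\prod_{j\in I}\gamma(v_j(\xi))\,d\xi\le C_D(\lambda N)^{D-1}.$$
Divide by $\lambda^D$ and integrate over $\lambda$. The right side becomes $C_DN^{D-1}\log(2N)$. Since $1+\mu\le1+N/e\le N$, the range of $\lambda$ contains $[\{4(1+\mu)\}^{-1},\{2(1+\mu)\}^{-1}]$. Thus $\int e^{-6\lambda\mu}d\lambda\ge e^{-3}/\{4(1+\mu)\}$, and the lemma follows. ∎

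We may assume that the $z_{ij}$ span $\mathbb R^d$, since otherwise the model has smaller dimension. Fix $\pi$. For $i\prec j$, let $\zeta_{ij}=G_{ij}-G_{ii}$, where all the $G_{ij}$ and $G_{ii}$ are independent Gumbel variables. The joint distribution function of the $\zeta_{ij}$ is
$$F(u)=\prod_i\Big(1+\sum_{j\succ i}e^{-u_{ij}}\Big)^{-1}.$$
Thus $L(\pi;\beta)$ is the probability that $\beta$ lies in the random polyhedron
$$\mathcal P=\{b:b^Tz_{ij}\ge\zeta_{ij}\text{ for all }i\prec j\},$$
and $\sup_\beta L(\pi;\beta)\le P(\mathcal P\ne\emptyset)$.

A nonempty $\mathcal P$ has a vertex, which is determined by a set $\mathcal E$ of $d$ pairs with linearly independent $z_{ij}$. Let $z_{\mathcal E}$ be the matrix of these vectors, and let $\partial_{\mathcal E}$ be the mixed derivative in the corresponding coordinates. Condition on $(\zeta_{ij})_{ij\in\mathcal E}$ and change variables. The probability that $\mathcal E$ determines a vertex is
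$$|\det z_{\mathcal E}|\int\partial_{\mathcal E}F\big((\beta^Tz_{ij})_{i\prec j}\big)\,d\beta.$$
Direct differentiation bounds the integrand by $d!\,L(\pi;\beta)\prod_{\mathcal E}p_{ij}$. Summing over $\pi$, we obtain
$$S_n(\infty)\le d!\sum_{\mathcal E}|\det z_{\mathcal E}|\int E_\beta\prod_{ij\in\mathcal E}p_{ij}\,d\beta,\tag{B.1}$$
where $\mathcal E$ now runs over all sets of $d$ ordered pairs with $\det z_{\mathcal E}\ne0$.

We have $E_\beta p_{ij}\le E_\beta\omega_{ij}\le e^{-|\beta^Tz_{ij}|}$. By Hölder's inequality, the integrand in (B.1) is at most $\exp(-\sum_{\mathcal E}|\beta^Tz_{ij}|/d)$. Each term of the sum is therefore at most $(2d)^d$. The sets involving fewer than $2d$ subjects contribute $O(n^{2d-1})$.

It remains to treat $\mathcal E=\{(i_a,j_a):1\le a\le d\}$ with $2d$ distinct subjects. Let $\mathcal O$ be the set of the other subjects, and let $w_l=e^{\eta_l}$. Drop the members of the other pairs from the denominator of $p_{i_aj_a}$, and use $1/w=\int_0^\infty e^{-sw}ds$. Conditioning on $T_{i_a}=\tau_a$ gives
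$$E_\beta\prod_ap_{i_aj_a}\le\int\prod_aw_{i_a}w_{j_a}e^{-(w_{i_a}+w_{j_a})(\tau_a+s_a)}\prod_{l\in\mathcal O}E_\beta\exp\Big(-w_l\sum_as_a1\{T_l>\tau_a\}\Big)\,d\tau\,ds.$$
Substitute $\tau_a=(1-\lambda_a)e^{-t_a}$ and $s_a=\lambda_ae^{-t_a}$, with $0<\lambda_a<1$ and $t_a\in\mathbb R$. Including the Jacobian $e^{-2t_a}$, the $a$th factor becomes $\gamma(t_a-\eta_{i_a})\gamma(t_a-\eta_{j_a})$.

For each $a$, the factor belonging to $l$ is at most
$$1-e^{-w_l(\tau_a+s_a)}(e^{w_ls_a}-1)\le1-\lambda_a\gamma(t_a-\eta_l).$$
It is therefore at most $\exp\{-d^{-1}\sum_a\lambda_a\gamma(t_a-\eta_l)\}$.

Put $\mu_a=\sum_{l=1}^n\gamma(t_a-\eta_l)$. As $\gamma\le1$, the product over $\mathcal O$ is at most $e^{2d}\exp(-\sum_a\lambda_a\mu_a/d)$. Its integral over $\lambda\in(0,1)^d$ is at most $C\prod_a(1+\mu_a)^{-1}$. Hence
$$E_\beta\prod_ap_{i_aj_a}\le C\int_{\mathbb R^d}\frac{\prod_a\gamma(t_a-\eta_{i_a})\gamma(t_a-\eta_{j_a})}{1+\sum_a\mu_a}\,dt.$$

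Apply Lemma 4 with $D=2d$ to the $N=nd$ forms $(\beta,t)\mapsto t_a-\beta^Tx_l$, indexed by $(l,a)$. Fix an enumeration of the pairs in each $\mathcal E$. The $2d$ forms indexed by $(i_a,a)$ and $(j_a,a)$ have determinant $\pm\det z_{\mathcal E}$, and each index set arises from at most $2^d$ sets $\mathcal E$. The remaining terms of (B.1) thus total $O(n^{2d-1}\log n)$. ∎

### Appendix C: Proof of Theorem 3

Let $Q_\alpha$ be a minimax forecaster for submodel $\alpha$, and note that $\mathcal R(\emptyset)=0$. For $\beta$ with support $\alpha$, the mixture $Q=2^{-d}\sum_{\alpha'}Q_{\alpha'}$ satisfies
$$-2\log Q(y)\le-2\ell_c(\beta)+2\mathcal R(\alpha)+2d.$$
Conversely, (3.1) implies $2\mathcal R_{n,m}(\mathbf x;\infty)\le\kappa d+2d$. Therefore
$$\frac2d\mathcal R_{n,m}(\mathbf x;\infty)-2\le\kappa^*\le\max_{\alpha\ne\emptyset}\frac{2\mathcal R(\alpha)}{|\alpha|},\tag{C.1}$$
and every penalty at least as large as the right side is valid.

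For (A), $\sup_\beta L(\pi;\beta)$ is at most the probability that some $\beta$ makes the $\beta^Tx_i+G_i$ strictly decrease along $\pi$. Hence $S_n(\infty)$ is at most the expected number of cells cut out by the hyperplanes $\beta^Tz_{ij}=G_j-G_i$. There are at most $\binom n2$ hyperplanes, and so at most $\{\binom n2+1\}^d\le n^{2d}$ cells. Applied to each submodel, this and (2.3) give $\mathcal R(\alpha)\le2|\alpha|\log n$.

For (B), insert Theorems 1 and 2 into (C.1). Condition (D) passes to subvectors of the covariates. In both theorems, the coefficient of $\log n$ in $2\mathcal R(\alpha)/|\alpha|$ strictly increases with $|\alpha|$, so the full model determines the maximum asymptotically.

For (C), we have $m\ge\rho_1n/2$ with probability tending to one. The uniformity in Theorem 1 gives $2\mathcal R(\alpha)=4(|\alpha|-1)\log n+O_p(1)$. Expanding $(1-|\alpha|/n)^{-2}$, as in Li et al. (2018), gives
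$$2n\,\mathrm{GCV}(\widehat\beta_\alpha)=-2\ell_c(\widehat\beta_\alpha)+4\rho_1|\alpha|\log n+O_p(1).$$
Subtraction completes the proof. ∎
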